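# Locally compact cones and topologically negligible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed set is compactly epi-Lipschitzian when the approximate subdifferentials of its distance function lie, locally, in a weak-star locally compact cone. For convex sets this property is topological: it says that the set is not a Z-set. We ask how much of this survives without convexity. For a Banach space $X$ with an infinite dimensional separable quotient we prove the following:

- Some compactly epi-Lipschitzian subset of $X$ is a Z-set homeomorphic to $X$. Its cone is controlled by a plane, and a line never suffices.
- A nonempty closed convex set is carried onto a compactly epi-Lipschitzian set by a homeomorphism of $X$ if and only if it is not locally compact and has the same density as $X$.
- Such a homeomorphism also exists for every Z-set which is a topological manifold modelled on $X$.
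- For a closed subspace of $l^2$ of infinite dimension and codimension, the homeomorphism can be taken arbitrarily close to the identity.

*Mathematics Subject Classification.* Primary 49J52; Secondary 49J53, 46B20, 57N20.

*Key words and phrases.* Locally compact cones, compactly epi-Lipschitzian sets, metric inequality, Z-sets, absolute retracts.

## Introduction.

Three examples will explain our question. Let $X$ be a Banach space, $C\subset X$ a closed set, and $\partial_A d(C,u)$ the approximate subdifferential of its distance function at $u$. The basic hypothesis in Jourani's study [15] of locally compact cones is that, for some weak-star locally compact cone $K^*\subset X^*$ and some neighbourhood $V$ of $x\in C$,
$$\partial_A d(C,u)\subset K^*,\qquad \forall u\in V\cap C. \tag{LC}$$
By a theorem of Ioffe [13], (LC) holds exactly when $C$ is compactly epi-Lipschitzian at $x$ in the sense of Borwein and Strojwas [6]. By [15, Theorem 2.8] there is a finite dimensional subspace $L$ with $K^*\cap L^\perp=\{0\}$. We then say that $L$ *controls* $C$ at $x$.

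Thus (LC) is a form of finite codimension. The corresponding topological notion of infinite codimension is Anderson's [1]. A closed set $C$ is a *Z-set* if every continuous map from a compact metric space into $X$ is a uniform limit of continuous maps whose ranges miss $C$. In infinite dimension such a set is negligible, that is, $X\setminus C$ is homeomorphic to $X$.

**Example 1.** *(Convex sets).* A subspace of infinite codimension and the positive cone of $l^2$ both violate (LC), and both are Z-sets. It follows readily from Borwein, Lucet and Mordukhovich [5] that a nonempty closed convex set satisfies (LC) if and only if it is not a Z-set (Proposition 3.1). So (LC) is preserved by any homeomorphism of $X$ that takes one closed convex set onto another.

**Example 2.** *(Finitely many constraints).* Let $C=g^{-1}(D)$, where $g:X\to\mathbb R^k$ is a $C^1$ submersion and $D$ is closed. Then (LC) holds. Each point of $C$ lies on a submanifold of codimension $k$ contained in $C$. By Brouwer's theorem a small transversal disc cannot be pushed off this submanifold, so $C$, if nonempty, is not a Z-set.

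**Example 3.** *(Stable intersections).* If $L$ controls $C$ at $x$, the metric inequality [15, Theorem 5.2] shows that all small translates of $x+L$ meet $C$. Its proof uses Ekeland's principle rather than a degree, and gives no information about continuous deformations of $x+L$.

It is natural to ask: *can a set satisfying (LC) be a Z-set, and which sets can be made to satisfy (LC) by a homeomorphism of the space?* We have not found these questions in the literature. We answer the first, and we answer the second for convex sets and for manifolds which are Z-sets, whenever $X$ has an infinite dimensional separable quotient. This covers all infinite dimensional separable or reflexive spaces. In particular, a homeomorphism of $l^2$ turns either set of Example 1, the subspace being infinite dimensional, into a set controlled everywhere by one plane.

The nearest earlier result on the tension between variational and topological transversality is Bressan's example [7]. It consists of two closed subsets of $\mathbb R^4$ which meet only at the origin, although a Boltyanskii cone to one is strongly transversal to the Clarke cone to the other. It concerns one intersection, whereas here all compact sets can be pushed off one set. In topology it has long been known that continuous multivalued maps of a disc may lack fixed points (Strother [18]), and that open maps may raise dimension (see Wilson [21]). Our problem requires, in addition, a Lipschitz bound which survives infinitely many steps, and control of the topological type of the limit. Lemma 4.1 provides the means for both. The spiral in Lemma 4.2 is Nash's device for gaining length in little room. The passage from one example to general statements uses classical infinite dimensional topology, recalled in section 5.

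We write $B_X$ for the closed unit ball, $\operatorname{dens}$ for the density character, $\operatorname{haus}$ for the Hausdorff distance and $\cong$ for "homeomorphic to". The Euclidean norm is $|\cdot|$, and $B$ is the closed unit disc of $\mathbb R^2$. AR and ANR mean absolute retract and absolute neighbourhood retract for metrizable spaces. As in [15],
$$\partial_A f(x)=\bigcap_E\ \limsup_{u\xrightarrow{f}x,\ \varepsilon\to0^+}\partial^-_\varepsilon f_{u+E}(u).$$
Here $E$ runs over the finite dimensional subspaces, $f_{u+E}$ equals $f$ on $u+E$ and $+\infty$ elsewhere, and $\partial_\varepsilon^-$ is the Dini $\varepsilon$-subdifferential.

## 2. Locally compact cones and Lipschitzian multivalued mappings

Let $X=Y\oplus L$, with $Y$ closed and $L$ finite dimensional, and write points of $X$ as $(y,z)$. For $\ell>0$ put
$$K^*_\ell=\{x^*\in X^*:\ \|x^*|_Y\|\le \ell\,\|x^*|_L\|\}.$$
This cone is weak-star closed and meets $L^\perp$ only at $0$. It is locally compact, because its intersection with each set $\{\|x^*|_L\|\le R\}$ is bounded. The next proposition is the form of the known coderivative criterion that we need.

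**Proposition 2.1.** *For a closed set $C$ and $x\in C$ the following are equivalent:*

*(a) $L$ controls $C$ at $x$;*

*(b) there are $\ell,r>0$ such that, whenever $(y,z)\in C\cap(x+rB_X)$ and $y'\in y+rB_Y$, some $z'$ satisfies $(y',z')\in C$ and $\|z'-z\|\le\ell\|y'-y\|$.*

*Moreover, (b) implies (LC) with $K^*=K^*_\ell$.*

**Proof.** We may take $x=0$.

$(a)\Rightarrow(b)$: We have $\partial_A d(C,0)\cap L^\perp=\{0\}$. So [15, Theorem 5.2], applied to $C$ and $L$, gives $\kappa>0$ such that
$$d\big((y,z),\,C\cap(y'+L)\big)\le \kappa\, d(y-y',L)\le \kappa\|y-y'\|$$
for all small $(y,z)\in C$ and $y'\in Y$. The distance is attained since $\dim L<\infty$. This is (b) with $\ell=\kappa+1$.

$(b)\Rightarrow(a)$: Write $d=d(\cdot,C)$. Fix $h\in Y$ and put $E=L+\mathbb Rh$. Let $u\in X$ be near $0$. For small $t>0$ choose $u_t\in C$ with $\|u-u_t\|\le d(u)+t^2$. By (b) there is $w_t\in L$ with $\|w_t\|\le\ell\|h\|$ and $u_t+t(h+w_t)\in C$. Hence
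$$d(u+t(h+w_t))\le d(u)+t^2 .$$
Let $w$ be a cluster point of $w_t$ as $t\to0^+$. Every $x^*\in\partial^-_\varepsilon d_{u+E}(u)$ satisfies $\langle x^*,h+w\rangle\le\varepsilon\|h+w\|$, and therefore
$$\langle x^*,h\rangle\le \ell\|h\|\,\|x^*|_L\|+\varepsilon(1+\ell)\|h\|.$$
Both sides are weak-star continuous in $x^*$. Passing to the upper limit, and then letting $h$ vary, we get $\partial_A d(C,u)\subset K^*_\ell$ for $u$ near $0$. ∎

## 3. Two cases in which the set is not negligible

We first justify Example 1.

**Proposition 3.1.** *For a nonempty closed convex set $S\subset X$ the following are equivalent:*

*(a) $S$ satisfies (LC) at every point;*

*(b) $S$ satisfies (LC) at some point;*

*(c) $S$ is not a Z-set.*

**Proof.** Consider the condition
$$\operatorname{int}(S+\Sigma)\ne\emptyset\ \text{ for some finite dimensional compact convex set }\Sigma. \tag{3.1}$$
By [5], (3.1) implies that $S$ is compactly epi-Lipschitzian, that its affine hull $M$ is closed and of finite codimension, and that $S$ has an interior point $x_0$ relative to $M$. The first conclusion gives (a), by [13].

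The other two give (c). Indeed, let $D$ be the unit ball of a complement of $M-x_0$. By Brouwer's theorem, a continuous map close to $D\ni v\mapsto x_0+v$ takes a value in $M$ close to $x_0$, and this value lies in $S$.

Clearly (a) implies (b). By Proposition 2.1, (b) implies (3.1), with $\Sigma$ a ball of $L$.

Finally, suppose that (3.1) fails. A continuous map from a compact space into $X$ can be approximated by a map $g$ into a polytope $\Sigma$. There are arbitrarily small vectors $v\notin S-\Sigma$, and $g+v$ misses $S$. So (c) fails. ∎

**Proposition 3.2.** *A closed set which is controlled at one of its points by a subspace of dimension at most one is not a Z-set.*

**Proof.** Let the point be $0$. A set with interior points is not a Z-set, so we may assume $0\notin\operatorname{int}C$. Proposition 2.1(b) then excludes $L=\{0\}$, and we identify $L$ with $\mathbb R$.

Take $(y_0,z_0)\notin C$ very near $0$. There is $z_1$ with $(y_0,z_1)\in C$ and $|z_1|\le\ell\|y_0\|$. By symmetry suppose that $z_1<z_0$. Choose a small $\rho>0$ such that $C$ misses $U\times[z_0-3\ell\rho,z_0]$, where $U=y_0+\rho B_Y$. By Proposition 2.1(b),
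$$f(y)=\max\{z\le z_0:\ (y,z)\in C\}$$
is defined on $U$, with values in $[z_1-\ell\rho,\ z_0-3\ell\rho]$. The same property, applied at $(y,f(y))$, gives $f(y')\ge f(y)-\ell\|y-y'\|$ for $y,y'\in U$.

So $f$ is continuous and its graph lies in $C$. Every path close to $\tau\mapsto(y_0,f(y_0)+\tau)$, $|\tau|\le1$, crosses this graph. ∎

## 4. Punctured discs

Thickening the values of a multivalued mapping by a disc does not increase its Lipschitz constant. We show that in the plane one can also cut a hole at a prescribed place, at almost no cost in that constant.

Fix $\eta>0$ and $\theta\in\,]0,1/2]$, and put $n(v)=v/\max(|v|,\eta/2)$ for $v\in\mathbb R^2$. Then $|n|\le1$ and $n$ is $(2/\eta)$-Lipschitzian. For $z,p,c\in\mathbb R^2$ and $0\le a\le\theta^2\eta/6$ define
$$\psi_{c,a}(z,p)=|p-z|+\Big(3a-\big|\det\big(p-c,\,n(p-z)\big)\big|-\theta|p-c|\Big)_+,$$
$$R_{c,a}(z)=\{p\in\mathbb R^2:\ |p-c|\ge a,\ \ \psi_{c,a}(z,p)\le\eta\}.$$
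The second term of $\psi$ is a thin ridge through the hole. It lets a point behind the hole descend sideways.

**Lemma 4.1.** *The sets $R_{c,a}(z)$ are nonempty and compact, and:*

*(i) $R_{c,a}(z)\subset R_{c,a'}(z)\subset R_{c,0}(z)=z+\eta B$ whenever $a'\le a$;*

*(ii) for all admissible parameters,*
$$\operatorname{haus}\big(R_{c,a}(z),R_{c',a'}(z')\big)\le\frac{1+\theta}{1-\theta}\,|z-z'|+13\big(|c-c'|+|a-a'|\big).$$

**Proof.** Compactness and (i) are immediate.

Where the second term of $\psi$ is positive we have $|p-c|<3a/\theta\le\theta\eta/2$. So that term is Lipschitzian with constant $\theta$ in $z$, $1+2\theta$ in $p$, $1+\theta$ in $c$ and $3$ in $a$. Consequently
$$|\psi_{c,a}(z,p)-\psi_{c',a'}(z',p')|\le(1+\theta)|z-z'|+3\big(|p-p'|+|c-c'|+|a-a'|\big). \tag{4.1}$$

Fix $z,c,a$, and write $\psi=\psi_{c,a}(z,\cdot)$ and $\Omega=\{p:|p-c|\ge a\}$. We claim that at each $p\in\Omega$ with $\psi(p)>\eta$ there is a unit vector $m$ such that, as $t\to0^+$,
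$$p+tm\in\Omega,\qquad \psi(p+tm)\le\psi(p)-(1-\theta)t+o(t). \tag{4.2}$$
Note that $|p-z|>\eta-3a>\eta/2$, so $\nu=n(p-z)$ is a unit vector.

If $a=0$ or $|p-c|>a$, take $m=-\nu$. For small $t$ the determinant is unchanged, $|p-z|$ decreases by $t$, and $\theta|p-c|$ changes by at most $\theta t$. This gives (4.2).

If $|p-c|=a>0$, the second term of $\psi$ is positive near $p$. Take $m\perp\nu$ with $\langle p-c,m\rangle\ge0$. Along $p+tm$ the distance to $c$ does not decrease, and the distance to $z$ changes by $O(t^2)$. Moreover
$$|\det(p+tm-c,\,n(p+tm-z))|\ge|\det(p-c,\nu)|+t-\frac{2t}{\eta}(a+t).$$
Since $2a/\eta\le\theta$, we again obtain (4.2).

Now let $p\in\Omega$ and $0<\mu<1-\theta$. The function $(\psi-\eta)_++\mu|\cdot-p|$ attains its minimum over $\Omega$. By (4.2) every minimizer belongs to $R_{c,a}(z)$, so this set is nonempty. Comparing with the value at $p$ and letting $\mu\to1-\theta$, we get
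$$d(p,R_{c,a}(z))\le\frac{(\psi_{c,a}(z,p)-\eta)_+}{1-\theta},\qquad\forall p\in\Omega. \tag{4.3}$$

Finally let $p\in R_{c,a}(z)$ and $\Delta=|c-c'|+|a-a'|$. There is $p'$ with $|p'-c'|\ge a'$ and $|p'-p|\le\Delta$. By (4.1) and (4.3),
$$d(p,R_{c',a'}(z'))\le\Delta+\frac{(1+\theta)|z-z'|+6\Delta}{1-\theta}.$$
This and the symmetric estimate prove (ii). ∎

The centre of the hole has to sweep a whole square while its parameter stays in a small ball, and yet it has to move slowly whenever the hole is open. The next lemma reconciles these requirements.

**Lemma 4.2.** *Let $\varepsilon,\mu>0$. There are a polynomial map $c:\mathbb R^4\to\mathbb R^2$, a piecewise linear function $\chi:\mathbb R^4\to[0,1]$ with compact support, and a continuous map $\Gamma:\mathbb R^2\to\mathbb R^4$ such that*
$$\|Dc\|<\mu\ \text{ on }\operatorname{supp}\chi,\qquad|\Gamma|\le\varepsilon,\qquad\chi\circ\Gamma=1,\qquad c(\Gamma(z))=z\ \text{ for }z\in[-1,1]^2 .$$

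**Proof.** Identify $\mathbb R^2$ with $\mathbb C$, take $k>10/(\mu\varepsilon)$, and consider the simple arc
$$\gamma_0(\tau)=\frac{\varepsilon}{10}(3+\tau)e^{ik\tau},\qquad|\tau|\le2 .$$
Near this arc there is a smooth branch $\varphi_0$ of $k^{-1}\arg$ with $\varphi_0(\gamma_0(\tau))=\tau$. On the arc, $|\nabla\varphi_0|\le10/(k\varepsilon)<\mu$.

Approximate $\varphi_0$ in $C^1$ near the arc by a polynomial $\varphi$. We can keep $|\nabla\varphi|<\mu$ on the arc, with $\varphi\circ\gamma_0$ strictly increasing and its range containing $[-1,1]$. So there is a continuous map $\gamma$ from $\mathbb R$ into the arc with $\varphi(\gamma(\tau))=\tau$ for $|\tau|\le1$.

Put $c(w_1,w_2)=(\varphi(w_1),\varphi(w_2))$ and $\Gamma(z_1,z_2)=(\gamma(z_1),\gamma(z_2))$. The range of $\Gamma$ lies in a compact subset of the open set $\{\|Dc\|<\mu\}$, so $\chi$ exists. ∎

## 5. A negligible copy of the space

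We first work over a space with a basis.

**Proposition 5.1.** *Let $Y$ be a Banach space with a normalized monotone Schauder basis $(e_k)_{k\ge1}$, and let $\ell>0$. There is a mapping $F$ from $Y$ to the nonempty compact subsets of $B$, $\ell$-Lipschitzian for the Hausdorff distance, whose graph $C$ is an AR and a Z-set in $Y\times\mathbb R^2$.*

**Proof.** *Step 1: construction.* Choose $\theta_j\in\,]0,1/2]$ and $\mu_j>0$ such that
$$\prod_{j\ge1}\lambda_j\le2,\quad\text{where }\lambda_j=\frac{1+\theta_j}{1-\theta_j},\qquad\text{and}\qquad 260\sum_{j\ge1}\mu_j\le\ell .$$
Let $c_j,\chi_j,\Gamma_j$ be given by Lemma 4.2 for $\varepsilon=1/j$ and $\mu=\mu_j$.

Put $\eta_1=1/2$. Given $\eta_j$, choose $\sigma_j\in\,]0,\theta_j^2\eta_j/6]$ so small that
$$a_j(w,s)=\sigma_j\,\chi_j(w)\min(1,j|s|),\qquad(w,s)\in\mathbb R^4\times\mathbb R,$$
is $\mu_j$-Lipschitzian, and put $\eta_{j+1}=\sigma_j/4$. The tails $\rho_j=\sum_{i>j}\eta_i$ satisfy
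$$\rho_0\le1,\qquad\rho_j<\sigma_j\quad(j\ge1). \tag{5.1}$$

Using Lemma 4.1 with $\eta=\eta_j$ and $\theta=\theta_j$, set
$$G_j(v,z)=R_{c_j(w),\,a_j(w,s)}(z),\qquad v=(w,s)\in\mathbb R^5 .$$
Near any $v$ with $w\in\operatorname{supp}\chi_j$, this is $26\mu_j$-Lipschitzian in $v$. Near any other $v$ it equals $z+\eta_jB$. Since $\mathbb R^5$ is convex,
$$\operatorname{haus}\big(G_j(v,z),G_j(v',z')\big)\le\lambda_j|z-z'|+26\mu_j|v-v'|. \tag{5.2}$$

Let $v_j(y)\in\mathbb R^5$ consist of the coordinates of $y$ with indices $5j-4,\dots,5j$. Then $|v_j(y)|\le5\|y\|$. Define
$$F_0(y)=\{0\},\qquad F_j(y)=\bigcup_{z\in F_{j-1}(y)}G_j(v_j(y),z).$$
These sets are nonempty and compact, and $\operatorname{haus}(F_j(y),F_{j-1}(y))\le\eta_j$. So they converge to a nonempty compact set $F(y)\subset B$, and
$$F(y)\subset F_j(y)+\rho_jB. \tag{5.3}$$
By (5.2) the Lipschitz constants $\ell_j$ of $F_j$ satisfy $\ell_j\le\lambda_j\ell_{j-1}+130\mu_j$, with $\ell_0=0$. Hence $\ell_j\le\ell$ for all $j$. Thus $F$ is $\ell$-Lipschitzian and its graph $C$ is closed.

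*Step 2: $C$ is a Z-set.* Let $P_k$ be the basis projections, with $P_0=0$. Let $\iota_j:\mathbb R^5\to Y$ insert a vector as the $j$-th block of five coordinates. The continuous maps
$$\Theta_j(y,z)=\big(P_{5j-5}\,y+\iota_j(\Gamma_j(z),1/j),\ z\big)$$
converge to the identity uniformly on compact sets. It suffices to show that their ranges miss $C$.

Write $\Theta_j(y,z)=(y',z)$. If $z\notin[-1,1]^2$, then $z\notin F(y')$. Otherwise the $j$-th hole at $y'$ has centre $z$ and radius $\sigma_j$, so $d(z,F_j(y'))\ge\sigma_j$. By (5.1) and (5.3), again $z\notin F(y')$.

*Step 3: a deformation of $C$.* For $t=k+\tau$ with $0\le\tau\le1$, put $P_t=(1-\tau)P_k+\tau P_{k+1}$. Let $P_\infty$ be the identity. The map $H_t(y,z)=(P_ty,z)$ is jointly continuous on $[0,\infty]\times Y\times\mathbb R^2$.

When $y$ is replaced by $P_ty$, each block behaves in one of two ways:

- its first four coordinates are unchanged and the fifth is multiplied by a number in $[0,1]$;
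- its fifth coordinate becomes $0$.

In the first case the hole keeps its centre and does not grow. In the second it disappears. Lemma 4.1(i) gives $G_j(v_j(y),z)\subset G_j(v_j(P_ty),z)$ in both cases. By induction and passage to the limit, $F(y)\subset F(P_ty)$, that is,
$$H_t(C)\subset C,\qquad 0\le t\le\infty .$$
Since $H_0(C)=\{0\}\times\rho_0B$, the set $C$ is contractible.

*Step 4: $C$ is an AR.* Let $E_j=\operatorname{span}(e_1,\dots,e_{5j})$ and $C_j=C\cap(E_j\times\mathbb R^2)$. For $y\in E_j$ all holes after the $j$-th are absent, so $F(y)=F_j(y)+\rho_jB$. The graph of each $G_i$ is semialgebraic. By the Tarski–Seidenberg theorem, so is $C_j$. The metric space
$$T=\bigcup_{j\ge1}C_j\times[5j-5,5j]$$
coincides near each of its points with a closed semialgebraic set. It is therefore locally a polyhedron, and hence an ANR.

Let $\mathcal U$ be an open cover of $C$. By continuity of $H$, we can cover $C$ by open sets $V_i$ and choose numbers $t_i\ge1$ such that each set $\bigcup_{s\in[t_i,\infty]}H_s(V_i)$ lies in a member of $\mathcal U$. Average the $t_i$ by a locally finite partition of unity subordinate to $(V_i)$. This gives a continuous function $t:C\to[1,\infty[$ such that each $u\in C$ lies in some $V_i$ with $t(u)\ge t_i$.

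Define $\alpha:C\to T$ by $\alpha(u)=(H_{t(u)}u,\,t(u))$, and let $\beta:T\to C$ be the projection. The homotopy $H_{t(u)/s}\,u$, $0\le s\le1$, joins the identity to $\beta\alpha$, and each of its tracks lies in a member of $\mathcal U$. A separable metric space dominated in this way by an ANR, for every $\mathcal U$, is an ANR (Hanner [10]). Being contractible, $C$ is an AR. ∎

We now recall five facts about an infinite dimensional Banach space $N$. The book [17] treats this theory in arbitrary density.

- **(T1)** $N$ is homeomorphic to every infinite dimensional Banach space of the same density (Kadec; Toruńczyk [20]).
- **(T2)** If $A$ is a completely metrizable AR with $\operatorname{dens}A\le\operatorname{dens}N$, then $A\times N\cong N$ (Toruńczyk [19, 20]).
- **(T3)** Every homeomorphism between two Z-sets of $N$ extends to a homeomorphism of $N$ (Anderson [1]; see [17]).
- **(T4)** A closed convex subset of $N$ which is not locally compact is homeomorphic to an infinite dimensional Hilbert space (Dobrowolski and Toruńczyk [8]; Banakh and Cauty [3]).
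- **(T5)** A metrizable manifold modelled on $N$, of the same density as $N$, is homeomorphic to an open subset of $N$. Two such manifolds are homeomorphic if they are homotopy equivalent (Henderson [11]; Henderson and Schori [12]).

**Theorem 5.2.** *Let $X$ be a Banach space with an infinite dimensional separable quotient. Let $X=Y\oplus L$, with $Y$ closed and $\dim L=2$, and let $\ell>0$. There is a closed set $C\subset X$ such that:*

*(i) $\partial_A d(C,u)\subset K^*_\ell$ for all $u\in C$;*

*(ii) $C$ is a Z-set;*

*(iii) $C$ is homeomorphic to $X$.*

*The set $C$ is the graph of a bounded $\ell$-Lipschitzian mapping from $Y$ to the nonempty compact subsets of $L$.*

**Proof.** The space $Y$ also has an infinite dimensional separable quotient. Divide this quotient by a closed subspace of infinite dimension and codimension. By the theorem of Johnson and Rosenthal [14], the resulting space has an infinite dimensional quotient $Y_1$ with a Schauder basis. We renorm $Y_1$ so that the basis is monotone, and normalize the basis.

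We have obtained a bounded linear surjection $q:Y\to Y_1$ whose kernel $N$ is infinite dimensional. Since $Y_1$ is separable, $\operatorname{dens}N=\operatorname{dens}X$.

Identify $L$ with $\mathbb R^2$. Apply Proposition 5.1 to $Y_1$, with a constant so small that $F\circ q$ is $\ell$-Lipschitzian for the norms induced by $X$. Let $A$ be the graph of $F$, and let $C$ be the graph of $F\circ q$. Proposition 2.1 gives (i).

By the Bartle–Graves theorem, $q$ has a continuous right inverse $b$ with $b(0)=0$. The map
$$\Phi(y_1,z,v)=(b(y_1)+v,\ z) \tag{5.4}$$
is a homeomorphism of $Y_1\times\mathbb R^2\times N$ onto $X$, and it carries $A\times N$ onto $C$. Since $A$ is a Z-set, so is $A\times N$. This proves (ii). By (T2) and (T1), $A\times N\cong N\cong X$, which is (iii). ∎

By Proposition 3.2, the plane $L$ cannot be replaced by a line.

**Remark.** This settles the point raised in Example 3. If $g:L\to Y$ is Lipschitzian with constant less than $1/\ell$, Nadler's theorem [16] gives a point $z\in F(qg(z))$. So the graph of $g$ meets $C$. On the other hand, the continuous maps $g_j(z)=b(\iota_j(\Gamma_j(z),1/j))$ tend uniformly to $0$, and their graphs miss $C$.

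## 6. Homeomorphic images of convex sets and manifolds

**Theorem 6.1.** *Let $X$ be a Banach space with an infinite dimensional separable quotient, and let $S\subset X$ be nonempty, closed and convex. The following are equivalent:*

*(a) for some homeomorphism $h$ of $X$, the set $h(S)$ satisfies (LC) at every point;*

*(b) for some homeomorphism $h$ of $X$, the set $h(S)$ satisfies (LC) at some point;*

*(c) $S$ is not locally compact and $\operatorname{dens}S=\operatorname{dens}X$.*

*If (c) holds and $S$ itself violates (LC), then $h(S)$ can be taken to be the set $C$ of Theorem 5.2.*

**Proof.** $(a)\Rightarrow(b)$ is clear.

$(b)\Rightarrow(c)$: By Proposition 2.1, every neighbourhood in $h(S)$ of the point in question projects onto a set with nonempty interior in a closed subspace of finite codimension. Such a neighbourhood is not compact, and its density is that of $X$. Both properties pass to $S$.

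$(c)\Rightarrow(a)$: By Proposition 3.1, either $S$ satisfies (LC) everywhere or it is a Z-set. In the first case take the identity. In the second, (T4) and (T1) give $S\cong X\cong C$. Since $C$ is also a Z-set, (T3) extends a homeomorphism of $S$ onto $C$ to all of $X$. ∎

**Corollary 6.2.** *Let $X$ be separable, and let $S$ be a closed subspace of infinite dimension and infinite codimension. Alternatively, let $S$ be the positive cone of $X=l^p$, $1\le p<\infty$. For every plane $L\subset X$ there are a homeomorphism $h$ of $X$ and a locally compact cone $K^*$, with $K^*\cap L^\perp=\{0\}$, such that*
$$\partial_A d(h(S),u)\subset K^*,\qquad\forall u\in h(S).$$

**Proof.** These sets satisfy (c) of Theorem 6.1. They violate (LC) by [5] and [13]: the first has infinite codimension, and the second spans $X$ and has empty interior. ∎

Condition (LC) does not restrict the homotopy type of a negligible manifold either.

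**Theorem 6.3.** *Let $X$ be a Banach space with an infinite dimensional separable quotient, and let $L\subset X$ be a plane. Let $S$ be a nonempty Z-set of $X$ which is a topological manifold modelled on $X$. There is a homeomorphism $h$ of $X$ such that $L$ controls $h(S)$ at every point.*

**Proof.** We keep the notation of the proof of Theorem 5.2. By (T1) and (T5), $S$ is homeomorphic to an open set $O\subset N$. The set $\Omega=b(Y_1)+O$ is open in $Y$, and (5.4) shows that
$$C\cap(\Omega\times L)\cong A\times O .$$
This is an open subset of $C\cong X$, and it is homotopy equivalent to $O$. By (T5) it is homeomorphic to $S$.

Fix a nonzero $e\in L$. For $y\in\Omega$ put $\omega(y)=1/\min(1,d(y,Y\setminus\Omega))$, and define
$$C'=\{(y,\ z+\omega(y)e):\ y\in\Omega,\ z\in F(qy)\}.$$
This set is closed in $X$, because $F$ is bounded and $\omega$ tends to infinity at the boundary of $\Omega$. Since $\omega$ is locally Lipschitzian, Proposition 2.1 shows that $L$ controls $C'$ at every point.

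The set $C'$ is the image of $C\cap(\Omega\times L)$ under a homeomorphism of $\Omega\times L$. So $C'\cong S$, and $C'$ is a Z-set of $\Omega\times L$.

It is also a Z-set of $X$. Indeed, let $g:K\to X$ be continuous, with $K$ compact metric. Choose a continuous $\xi:K\to[0,1]$ which equals $1$ near $g^{-1}(C')$ and has support in $g^{-1}(\Omega\times L)$. On this support approximate $g$ by a map $g'$ missing $C'$. On the closure of $\{\xi<1\}$, the map $g$ stays at positive distance from $C'$. Hence $g+\xi(g'-g)$ misses $C'$ when the approximation is close enough.

Now (T3) applies to $S$ and $C'$. ∎

## 7. Complements.

For subspaces of $l^2$ the homeomorphism can be made small, if the controlling subspace is allowed to vary and to have dimension three. We use the controlled forms of (T2) and (T3).

- **(T2′)** If $A$ is a separable completely metrizable AR, the projection $l^2\times A\to l^2$ is a uniform limit of homeomorphisms ([9], [20]; see [17]).
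- **(T3′)** For each $\varepsilon>0$ there is $\delta>0$ with the following property. A homeomorphism between Z-sets of $l^2$ which moves points by less than $\delta$ extends to a homeomorphism of $l^2$ which moves points by less than $\varepsilon$ (Anderson and McCharen [2]).

**Theorem 7.1.** *Let $W\subset l^2$ be a closed subspace of infinite dimension and infinite codimension, and let $\varepsilon>0$. There is a homeomorphism $h$ of $l^2$ such that $\|h(x)-x\|<\varepsilon$ for all $x$, and $h(W)$ is controlled at each of its points by a subspace of dimension at most three.*

**Proof.** Write $W^\perp=Y\oplus\mathbb R^2$ orthogonally. Apply Proposition 5.1 to an orthonormal basis of $Y$, and let $A$ be the part of the resulting graph which lies over $B_Y$.

Then $A$ is a Z-set of $W^\perp$, contained in the ball of radius $2$. The deformation $H$ preserves $A$, and the sets $A\cap(E_j\times\mathbb R^2)$ are semialgebraic. So Steps 3 and 4 of that proof show that $A$ is an AR.

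At points with $\|y\|<1$, the set $A$ satisfies Proposition 2.1(b) with $L=\mathbb R^2$. Near a point $y_0$ of norm one, $B_Y$ consists of the vectors $\tau y_0+k$ with $k\perp y_0$ and $\tau\le(1-\|k\|^2)^{1/2}$. A small change of $k$ can thus be compensated by changes of $\tau$ and $z$ of at most proportional size. So (b) holds there with $L=\mathbb Ry_0\oplus\mathbb R^2$.

Take $\delta$ from (T3′) and put $C'=W+(\delta/3)A$. This is a Z-set of $l^2$, controlled by the same subspaces. The orthogonal projection of $C'$ onto $W$ moves points by at most $2\delta/3$. By (T2′) some homeomorphism of $C'$ onto $W$ moves points by less than $\delta$. Extend it by (T3′), and let $h$ be the inverse of the extension. ∎

**Remark.** Some local hypothesis on $S$ is needed in Theorem 6.3. Let $L$ control a closed set $C$ at $0$. Apply Proposition 2.1(b) along finer and finer partitions of the segment $[y,0]$, and use Ascoli's theorem. This joins every point $(y,z)\in C$ near $0$ to the compact set $C\cap L\cap B_X$ by a path in $C$. Hence $C$ cannot be homeomorphic to the product of $X$ and the space of irrationals. Otherwise a nonempty open set of irrationals would lie in a compact one.

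Compactly epi-Lipschitzian sets are preserved by $C^1$ diffeomorphisms, so the homeomorphisms of Corollary 6.2 cannot be diffeomorphisms. We have not decided whether, in some Banach space, a bi-Lipschitz homeomorphism can carry a subspace of infinite codimension onto a set satisfying (LC). This is related to the question of a Gorelik principle for Lipschitz quotient mappings, raised in [4].
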